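# Optimal Oracle Complexity of Regret Ratio Minimization in Multi-Objective Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

When several submodular objectives compete, one wants a short list of solutions that serves every nonnegative weighting of them. Regret ratio minimization (RRM) formalizes this task, and its algorithms call an $\alpha$-approximation oracle on weighted sums of the $d$ objectives. In this paper, we determine the cost of RRM, counted as oracle calls plus output size, for every $d$, every $\alpha$, and every target regret above $1-\alpha$. Let $N_d(\gamma)$ be the least number of caps of angular radius $\arccos\sqrt\gamma$ that cover the nonnegative part of the unit sphere. We prove that the optimal cost of guaranteeing a maximum regret ratio (MRR) of $1-\alpha\gamma$ lies between $N_d(\gamma)$ and $O\big(d^3\log\frac{d}{\alpha(1-\gamma)}\big)N_d(\gamma)$. Its exact exponential growth rate in $d$, with or without randomization, is the largest Shannon rate-distortion function of a nonnegative source of unit power. For a given output size $k\ge 2d$, our algorithm SC-RRM makes $O(kd\log(k/\alpha))$ calls and has MRR at most $1-\alpha+C\alpha k^{-\frac{2}{d-1}}$, where $C$ is an absolute constant. It also has the optimal guarantee, up to a constant factor, when $k$ is subexponential in $d$.

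## Introduction

A set function $f:2^V\to\mathbb R$ is *submodular* if the gain from adding an item never grows as the set grows. Such functions model coverage, influence, and information (Krause and Golovin 2014). Maximizing one over a family $\mathcal I\subseteq 2^V$ of feasible sets is usually NP-hard, but approximation algorithms are available for many constraints.

Applications often have several objectives $f_1,\dots,f_d$. A summary should be both comprehensive and diverse (Lin and Bilmes 2011), and a campaign should reach every group of a population (Tsang et al. 2019). In the second example there is one objective per group, so $d$ can be large.

If the user's weights $w\in\mathbb R_+^d$ are unknown, one can offer a list of solutions and let the user choose. The *regret ratio* is the fraction of the optimum of $\sum_i w_if_i$ that the user then loses. *Regret Ratio Minimization* (RRM) asks for $k$ solutions whose maximum regret ratio (MRR) over all $w$ is small. Its algorithms take an $\alpha$-approximation algorithm for weighted sums as an oracle. Soma and Yoshida (2017) obtained MRR $1-\alpha/d$ with $d$ solutions. Feng and Qian (2021) obtained $1-\alpha+O\big(\sqrt{d}\,(\frac{d}{k-d})^{\frac1{d-1}}\big)$. For fixed $d$, the HS-RRM algorithm of Wang, Zheng, and Meng (2023) reaches $1-\alpha+O\big((k-d)^{-\frac2{d-1}}\big)$, and the same paper gives a lower bound of $\Omega\big(k^{-\frac2{d-1}}\big)$.

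### Our Results

These results leave three gaps. (i) The guarantee of HS-RRM treats $d$ as a constant. (ii) With error parameter $\lambda$, HS-RRM queries a net of at least $(d/(\alpha\lambda))^{d-1}$ weights, whatever $k$ is, and the number of calls really needed is unknown. (iii) The lower bound ignores the oracle, so it does not show how the loss due to $\alpha$ combines with the loss due to a limited budget.

We close these gaps by showing that RRM is equivalent to one covering problem on the sphere. Let $Q_d(\alpha,\gamma)$ be the least cost, in oracle calls plus output size, of guaranteeing MRR at most $1-\alpha\gamma$. Let $N_d(\gamma)$ be the least number of caps of angular radius $\arccos\sqrt\gamma$ that cover the nonnegative unit vectors. Our main result (Theorem 3) is that, for all $d\ge2$, $\alpha\in(0,1]$, and $\gamma\in(0,1)$,

$$N_d(\gamma)\ \le\ Q_d(\alpha,\gamma)\ \le\ O\Big(d^3\log\frac{d}{\alpha(1-\gamma)}\Big)\cdot N_d(\gamma).$$

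The upper bound needs only nonnegative objectives. The lower bound holds even for known linear objectives and subexponentially many free feasibility tests. We then evaluate the cost with sharp leading constants (Theorem 4). For fixed $\alpha$, the following holds for both deterministic and randomized algorithms.

| Target | Natural logarithm of the optimal cost |
|---|---|
| $\gamma=1-\varepsilon$, $\varepsilon$ small | $\frac{d-1}{2}\ln\frac1{4\varepsilon}+O\big(d\varepsilon^{1/3}+\ln d+\ln\ln\frac1\varepsilon\big)$ |
| $\gamma$ small | $\frac14 d\gamma^2\ln\frac1\gamma+O(d\gamma^2+\ln d)$ |
| $\gamma$ fixed, $d\to\infty$ | $(R_+(1-\gamma)+o(1))\,d$ |

Here $R_+$ is the largest rate-distortion function, under squared error, of a nonnegative random variable with second moment at most one. Finally, Theorem 5 gives an efficient version for any output size $k\ge2d$, with guarantees that are tight up to constants independent of $d$.

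The main idea is to discretize a different object. Earlier algorithms place a net on the weights $w$. We place it on the *share vector* $\big(\sqrt{w_iy_i/\langle w,y\rangle}\big)_{i}$, where $y$ is the objective vector of an optimal solution for $w$. The algorithm never learns $y$. We show that it can still serve, with $d$ solutions, all users whose share vectors lie in a prescribed cap.

### Additional Related Work

Regret minimizing sets for explicit point sets were introduced by Nanongkai et al. (2010). Xie et al. (2018) attained the optimal order for fixed $d$, and Liao et al. (2025) treat large $d$ under sparse preferences. Weighted-sum oracles were used to approximate convex Pareto curves by Diakonikolas and Yannakakis (2008). Their call complexity for two objectives was studied by Daskalakis, Diakonikolas, and Yannakakis (2016).

In high dimension, the closest results are existence theorems. Barvinok (2014) approximates a symmetric convex body within a factor $O(\sqrt{d/s})$ by a polytope with $8\binom{d+s}{s}$ vertices, for $d$ large relative to $s$. Naszódi, Nazarov, and Ryabogin (2020) reach a factor $1-\varepsilon$ with $e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices. We therefore do not claim that the existence of lists as small as those in Theorem 5 is new. These constructions, however, use the John ellipsoid of a tensor lift of the body or its cone measures, and an approximation oracle supplies neither.

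We borrow several ideas. Discretizing a boundary point jointly with its normal goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Lemma 2 is an approximate-oracle version of the factorization theorem of Lozanovskii (1969); see also Csiszár et al. (1990). It combines the ellipsoid method with an approximation algorithm, as Carr and Vempala (2002) do. Adversaries that imitate a ball appear in Bárány and Füredi (1987) and Brieden et al. (2001). Our sparse covers use Maurey's sampling method (Pisier 1981).

## Preliminaries

Let $|V|=n$ and $d\ge2$. Let $f_1,\dots,f_d$ be nonnegative submodular functions, and write $f(X)=(f_1(X),\dots,f_d(X))$. For $w\in\mathbb R_+^d$, put

$$h(w)=\max_{X\in\mathcal I}\langle w,f(X)\rangle .$$

The function $h$ is monotone, positively homogeneous, and subadditive. We assume that no objective vanishes on all of $\mathcal I$, since such an objective can be replaced by a copy of another. The MRR of $\mathcal S\subseteq\mathcal I$ is

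$$mrr(\mathcal S)=\max_{w\in\mathbb R_+^d\setminus\{0\}}\Big(1-\frac{\max_{X\in\mathcal S}\langle w,f(X)\rangle}{h(w)}\Big).$$

It is unchanged by rescaling the objectives. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\mathbb S_+^{d-1}$ is the set of nonnegative unit vectors.

Given a nonzero $q\in\mathbb R_+^d$, an *$\alpha$-approximate oracle* $\mathcal A$ returns $X\in\mathcal I$ with $\langle q,f(X)\rangle\ge\alpha h(q)$. Its answers are otherwise arbitrary.

**Definition 1** (Oracle Complexity). The *cost* of an algorithm is its number of calls to $\mathcal A$ plus the size of its output. It may also make $2^{o(n)}$ function evaluations and feasibility tests for free, where $d,\alpha,\gamma$ are held fixed as $n$ grows. Let $Q_d(\alpha,\gamma)$ be the least worst-case cost of a deterministic algorithm that returns $\mathcal S\subseteq\mathcal I$ with $mrr(\mathcal S)\le1-\alpha\gamma$ for every instance and every $\alpha$-approximate oracle. Define $Q_d^{\rm rand}(\alpha,\gamma)$ likewise for randomized algorithms with success probability at least $2/3$.

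**Definition 2** (Cover). A set $\mathcal U\subset\mathbb S_+^{d-1}$ is a *$\gamma$-cover* if every $u\in\mathbb S_+^{d-1}$ has some $v\in\mathcal U$ with $\langle u,v\rangle\ge\sqrt\gamma$. The least size of a $\gamma$-cover is $N_d(\gamma)$. We also write

$$c_d(m)=\max_{1\le|\mathcal U|\le m}\ \min_{u\in\mathbb S_+^{d-1}}\ \max_{v\in\mathcal U}\ \langle u,v\rangle .$$

By compactness, $N_d(\gamma)\le m$ if and only if $c_d(m)^2\ge\gamma$. When constructing covers we may use arbitrary unit vectors, because replacing their coordinates by absolute values cannot decrease $\langle u,v\rangle$.

For a real random variable $W$, let $R_W(D)=\inf\{I(W;\hat W):\mathbb E(W-\hat W)^2\le D\}$, in nats. Define

$$R_+(D)=\sup\{R_W(D): W\ge0,\ \mathbb EW^2\le1\}.$$

On $(0,1)$, each of these functions $R_W$ is nonincreasing, convex, and at most $\frac12\ln\frac1D$. Hence $R_W$ and $R_+$ are continuous there.

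We use three published facts.

**Fact 1** (Haussler and Welzl 1987; Blumer et al. 1989). There is an absolute constant $C_0$ with the following property. For every probability measure on $\mathbb R^d$ and every $p\in(0,1]$, some set of at most $C_0\frac dp\ln\frac2p$ points of its support meets every open or closed halfspace of measure at least $p$.

**Fact 2** (Kearns and Saul 1998; Berend and Kontorovich 2013). If $B$ is Bernoulli with mean $p\in(0,\frac12)$ and $\ell=\ln\frac{1-p}{p}$, then $\mathbb Ee^{t(B-p)}\le e^{t^2/(4\ell)}$ for all real $t$.

**Fact 3** (Berger 1971; Csiszár and Körner 2011). (i) If $d$ independent copies of $W$ are encoded by $m$ codewords with expected squared error $D$ per coordinate, then $\ln m\ge dR_W(D)$. (ii) Fix a finite alphabet $\mathcal X\subset\mathbb R$ and $\theta,D>0$. For all large $d$ and every empirical distribution $P$, the words of $\mathcal X^d$ with distribution $P$ can be covered, within squared distance $dD$, by $e^{d(R+\theta)}$ words of $\mathcal X^d$. Here $R$ is the rate-distortion function of $P$ at $D$, with $\hat W$ restricted to $\mathcal X$.

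## The SC-RRM Algorithm

We first describe the spherical cover algorithm SC-RRM. We then analyze it, prove the matching lower bound, and evaluate the resulting complexity.

### Algorithm Description

The algorithm first obtains $X_i=\mathcal A(e_i)$ for each basis vector $e_i$ and rescales the objectives so that $f_i(X_i)=1$. After this step,

$$1\le h(e_i)\le1/\alpha\qquad(i=1,\dots,d).\tag{1}$$

It then treats each vector $v$ of a cover separately. It seeks a convex combination $x$ of known objective vectors and a weight vector $b$ such that $x_ib_i\ge v_i^2$ for all $i$ and $h(b)$ is at most about $1/\alpha$. The oracle helps with both halves of this search, since each answer is a feasible solution and also certifies an upper bound on $h$ at the queried weight.

A *probe* at a strictly positive point $\xi=(q,p)\in\mathbb R^{2d}$ makes one oracle call and computes

$$y=f(\mathcal A(q)),\quad z=\frac{q}{\langle q,y\rangle},\quad a_i=v_i\sqrt{\frac{p_i}{q_i}},\quad b_i=v_i\sqrt{\frac{q_i}{p_i}},\quad g=(y-a,\ z-b).\tag{2}$$

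The ellipsoid method chooses probes so that some average of the vectors $g$ is almost nonnegative.

**Algorithm 1: SC-RRM**

**Input:** Objectives $f_1,\dots,f_d$; oracle $\mathcal A$; $\gamma$-cover $\mathcal U$; error $\eta\in(0,1)$

**Output:** Set $\mathcal S\subseteq\mathcal I$

1. Compute $X_1,\dots,X_d$ and rescale the objectives.
2. Set $\mathcal S\leftarrow\emptyset$, $\delta\leftarrow\frac{\eta}{2d}$, and $M\leftarrow\big\lceil11d^2\ln\frac{16d^2}{\alpha\eta}\big\rceil$.
3. For each $v\in\mathcal U$:
   - (a) Let $E\subset\mathbb R^{2d}$ be the ball of radius $2$ about the origin.
   - (b) Repeat $M$ times. Let $\xi$ be the center of $E$. If some $\xi_j\le0$, set $g=-e_j$. Otherwise probe $\xi$, record the result, and leave the loop if $g=0$. Replace $E$ by the smallest ellipsoid containing $\{\xi'\in E:\langle g,\xi'-\xi\rangle\le0\}$.
   - (c) Find convex weights $\lambda_t$ on the recorded probes with $\sum_t\lambda_tg_t\ge-\delta\mathbf 1$.
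   - (d) Set $x'=\big(\sum_t\lambda_ty_t+\delta\sum_if(X_i)\big)/(1+d\delta)$.
   - (e) Over the solutions $X$ appearing in (d), find a basic optimal solution of $\min\{\sum_X\mu_X:\sum_X\mu_Xf(X)\ge x',\ \mu\ge0\}$. Add its support to $\mathcal S$.
4. Return $\mathcal S$.

Besides the oracle calls, each $v$ requires $O(Md^2)$ real arithmetic operations, including square roots, and two linear programs with $O(d)$ constraints on $O(M)$ nonnegative variables.

### Theoretical Analysis

We first show why the pair $(x,b)$ is useful. For a nonzero $w\in\mathbb R_+^d$, fix an optimal objective vector $y^w$. The *share vector* $u^w\in\mathbb S_+^{d-1}$ is given by $u^w_i=\sqrt{w_iy^w_i/h(w)}$.

**Lemma 1.** *Let $v\in\mathbb S_+^{d-1}$ and $x,b\in\mathbb R_+^d$ satisfy $x_ib_i\ge v_i^2$ for all $i$. Then, for every nonzero $w\in\mathbb R_+^d$,*

$$\langle w,x\rangle\,h(b)\ \ge\ \langle u^w,v\rangle^2\,h(w).$$

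*Proof.* By the definition of $h$ and the Cauchy–Schwarz inequality,

$$\langle w,x\rangle h(b)\ge\langle w,x\rangle\langle b,y^w\rangle\ge\Big(\sum_i\sqrt{w_ix_ib_iy^w_i}\Big)^2\ge\Big(\sum_iv_i\sqrt{w_iy_i^w}\Big)^2=\langle u^w,v\rangle^2h(w).\qquad\square$$

Next, we show that the algorithm finds such a pair and pays the factor $\alpha$ only once.

**Lemma 2.** *For each $v\in\mathcal U$, Step 3(c) is feasible and Step 3(e) selects at most $d$ solutions. There are a convex combination $x$ of their objective vectors and a vector $b\ge0$ such that $x_ib_i\ge v_i^2$ for all $i$ and $h(b)\le\frac1{(1-\eta)\alpha}$.*

*Proof.* Consider a probe at $\xi=(q,p)$, and let $\omega=\langle q,y\rangle\ge\alpha h(q)>0$. Then $h(z)\le1/\alpha$. By (1), we have $y_i\le1/\alpha$ and $z_i\le h(z)\le1/\alpha$. So every entry of $g$ is at most $1/\alpha$. Moreover,

$$\langle g,\xi\rangle=\omega+\frac{\langle q,p\rangle}{\omega}-2\sum_iv_i\sqrt{q_ip_i}\ \ge\ 2\sqrt{\langle q,p\rangle}-2\|v\|\sqrt{\langle q,p\rangle}=0.\tag{3}$$

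Suppose that Step 3(c) is infeasible. Then no probe has $g=0$, so all $M$ iterations take place. By the minimax theorem, some probability vector $\xi^*\in\mathbb R^{2d}$ satisfies $\langle g_t,\xi^*\rangle<-\delta$ for every recorded probe. If there was no probe, take any probability vector.

Let $\sigma=\frac{\alpha\delta}{2d}$ and consider the cube $\xi^*+(0,\sigma)^{2d}$. It lies in the initial ball. Its points are positive, so they survive every cut with $g=-e_j$. They also survive the cut of a probe at $\xi_t$, since (3) gives, for each point $\xi'$ of the cube,

$$\langle g_t,\xi'\rangle<-\delta+2d\sigma/\alpha=0\le\langle g_t,\xi_t\rangle .$$

A central cut in dimension $2d$ multiplies the volume of the ellipsoid by at most $e^{-1/(4d+2)}$ (Grötschel, Lovász, and Schrijver 1988). Hence $\sigma^{2d}\le4^{2d}e^{-M/(4d+2)}$, which implies $M\le10d^2\ln\frac{16d^2}{\alpha\eta}$. This contradicts the choice of $M$.

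So Step 3(c) is feasible. Let bars denote averages with the weights $\lambda_t$. Then

$$\bar a\le\bar y+\delta\mathbf 1,\qquad \bar b\le\bar z+\delta\mathbf 1,\qquad \bar a_i\bar b_i\ge\Big(\sum_t\lambda_t\sqrt{a_{t,i}b_{t,i}}\Big)^2=v_i^2 .$$

Since $\sum_if(X_i)\ge\mathbf 1$, we have $x'\ge\bar a/(1+d\delta)$. Put $b=(1+d\delta)\bar b$. Then $x'_ib_i\ge v_i^2$ for all $i$, and

$$h(b)\le(1+d\delta)\Big(h(\bar z)+\delta\sum_ih(e_i)\Big)\le\frac{(1+\eta/2)^2}{\alpha}\le\frac1{(1-\eta)\alpha}.$$

Finally, $x'$ is a nonzero convex combination of objective vectors, so the program in Step 3(e) has value in $(0,1]$. It has $d$ constraints besides nonnegativity, so a basic solution has at most $d$ nonzero entries. Normalizing them to sum to one gives a convex combination $x\ge x'$. $\square$

The two lemmas give the guarantee of SC-RRM.

**Theorem 1.** *Given a $\gamma$-cover $\mathcal U$, SC-RRM makes $O\big(|\mathcal U|\,d^2\log\frac d{\alpha\eta}\big)$ oracle calls and returns at most $d|\mathcal U|$ solutions, with $mrr(\mathcal S)\le1-(1-\eta)\alpha\gamma$.*

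*Proof.* The counts follow from the choice of $M$ and Lemma 2. Given $w$, choose $v\in\mathcal U$ with $\langle u^w,v\rangle^2\ge\gamma$. By Lemmas 1 and 2, the corresponding vector $x$ satisfies $\langle w,x\rangle\ge(1-\eta)\alpha\gamma h(w)$. At least one solution in this convex combination does equally well. $\square$

The square in Lemma 1 may look like a loss in the analysis. The next theorem shows that it is necessary. An unexplored direction hurts twice: the output is far from it, and an unusually good solution can hide there.

**Theorem 2.** *No deterministic algorithm of cost at most $T$ guarantees an MRR below $1-\alpha c_d(T)^2$. No deterministic algorithm with at most $k$ outputs guarantees an MRR below $1-\alpha c_d(k)$, however many calls it makes. Both statements hold for randomized algorithms after replacing $c_d(m)$ by $c_d(m')$, where $m'=\lceil4C_0dm\ln(8m)\rceil$. The hard instances have linear objectives and a downward closed family $\mathcal I$.*

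*Proof.* For the first statement, let $m=T$ and $c=c'=c_d(m)$. For the second, let $m=k$, $c=1$, and $c'=c_d(m)$. In the randomized case, use $c_d(m')$ in place of $c_d(m)$.

*The base instance.* Let $r$ be a large integer. Let $V$ consist of disjoint blocks $V_1,\dots,V_d$, each of size $\lceil2r/(\alpha c)\rceil$, so that $n=\Theta(r)$. Define

$$f_i(X)=|X\cap V_i|/r,\qquad\mathcal I_0=\{X:\|f(X)\|\le1\},\qquad\beta=1-\sqrt d/r .$$

For $q\in\mathbb S_+^{d-1}$, rounding $rq$ down shows that the optimum over $\mathcal I_0$ is at least $\beta$. Fix an exact oracle $\mathcal A_0$ for $\mathcal I_0$, and run the algorithm on this instance. We normalize all queries to unit length.

Let $U$ list the directions of the nonzero vectors $f(X)$ of the output. For the first statement, include the queries in $U$ as well. Pad $U$ to exactly $m$ members of $\mathbb S_+^{d-1}$.

*An unexplored direction.* We claim that some $u\in\mathbb S_+^{d-1}$ satisfies

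$$\Pr\big[\langle u,v\rangle\le c'\text{ for all }v\in U\big]\ge3/4.\tag{4}$$

For a deterministic algorithm, this holds by the definition of $c_d(m)$. For a randomized algorithm, suppose that it fails for all $u$. Under the law of a uniformly chosen member of $U$, every halfspace $\{v:\langle u,v\rangle>c'\}$ with $u\in\mathbb S_+^{d-1}$ then has measure at least $\frac1{4m}$. By Fact 1, some $m'$ points of $\mathbb S_+^{d-1}$ meet all these halfspaces. Compactness gives $c_d(m')>c'$, a contradiction.

*The hidden solution.* Let $L=\beta/(\alpha c)$. Form $Y$ by choosing a uniformly random subset of size $\lfloor rLu_i\rfloor$ from each $V_i$, independently. Let $\mathcal I_Y=\mathcal I_0\cup2^Y$. The oracle $\mathcal A_Y$ answers as $\mathcal A_0$ when $\langle u,q\rangle\le c$, and returns an exact optimum otherwise. It is $\alpha$-approximate, because in the first case $\langle q,f(Y)\rangle\le Lc=\beta/\alpha$.

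A set $X\notin\mathcal I_0$ has more than $r$ elements, and $Y$ occupies at most half of each block. Thus $\Pr[X\subseteq Y]\le2^{-r}$. The run on the base instance tests or outputs only $2^{o(r)}$ sets. With probability $1-o(1)$, none of them lies in $\mathcal I_Y\setminus\mathcal I_0$.

If this event and the event in (4) both occur, the run on $(\mathcal I_Y,\mathcal A_Y)$ is identical to the run on the base instance. Its output then either contains an infeasible set or lies in $\mathcal I_0$. In the latter case every output has $\langle u,f(X)\rangle\le c'$, whereas $\langle u,f(Y)\rangle\ge L-\sqrt d/r$. The regret ratio at the weight $u$ is therefore at least $1-\alpha cc'-o(1)$.

By averaging, some fixed $Y$ causes this outcome with probability at least $3/4-o(1)$. Letting $r\to\infty$ proves the theorem. $\square$

To match the two bounds at the same value of $\gamma$, we absorb the factor $1-\eta$ into a slightly finer cover.

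**Lemma 3.** *For $\tau=\frac{1-\gamma}{4d}$, it holds that $N_d((1+\tau)\gamma)\le2dN_d(\gamma)$.*

*Proof.* Replace each vector $v$ of a $\gamma$-cover by the vectors $(v\pm\sqrt\tau\,o_j)/\sqrt{1+\tau}$, where $o_1,\dots,o_{d-1}$ is an orthonormal basis of $v^\perp$. Suppose that $u$ makes an angle $\phi\le\rho=\arccos\sqrt\gamma$ with $v$. Some $j$ has $|\langle u,o_j\rangle|\ge\sin\phi/\sqrt d$. Hence one of the new vectors has inner product at least $\psi(\phi)/\sqrt{1+\tau}$ with $u$, where

$$\psi(\phi)=\cos\phi+\sqrt{\tau/d}\,\sin\phi .$$

This function is concave on $[0,\rho]$, with $\psi(0)=1$ and $\psi(\rho)=\sqrt\gamma+2\tau$. Since $\sqrt\gamma\le1-\tau$, both values are at least $(1+\tau)\sqrt\gamma$. The inner product is therefore at least $\sqrt{(1+\tau)\gamma}$. $\square$

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d\ge2$, $\alpha\in(0,1]$, and $\gamma\in(0,1)$, with $N=N_d(\gamma)$,*

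$$N\le Q_d(\alpha,\gamma)\le Cd^3\ln\Big(\frac d{\alpha(1-\gamma)}\Big)N\qquad\text{and}\qquad Q_d^{\rm rand}(\alpha,\gamma)\ge\frac{N}{Cd\ln(2N)} .$$

*Proof.* For the upper bound, apply Theorem 1 to the cover from Lemma 3 with $\eta=\tau/(1+\tau)$.

If a deterministic algorithm of cost $T$ succeeds, Theorem 2 gives $c_d(T)^2\ge\gamma$, and so $N\le T$. For a randomized algorithm it gives $N\le\lceil4C_0dT\ln(8T)\rceil$. Either $T\ge N$, or we may replace $\ln(8T)$ by $\ln(8N)$, and the last bound follows in both cases. $\square$

Next, we evaluate the complexity in three regimes.

**Theorem 4.** *Fix $\alpha$, and let $Z_d(\gamma)$ denote any of $N_d(\gamma)$, $Q_d(\alpha,\gamma)$, and $Q_d^{\rm rand}(\alpha,\gamma)$. The following hold, with implied constants depending only on $\alpha$.*

*(a) For all $d\ge2$ and $0<\varepsilon\le\frac18$,*
$$\ln Z_d(1-\varepsilon)=\tfrac{d-1}2\ln\tfrac1{4\varepsilon}+O\big(d\varepsilon^{1/3}+\ln d+\ln\ln\tfrac1\varepsilon\big).$$

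*(b) For all $d\ge2$ and $0<\gamma\le\frac1{30}$,*
$$\ln Z_d(\gamma)=\tfrac14d\gamma^2\ln\tfrac1\gamma+O(d\gamma^2+\ln d).$$

*(c) For every $\gamma\in(0,1)$,*
$$\lim_{d\to\infty}\tfrac1d\ln Z_d(\gamma)=R_+(1-\gamma).$$

*Proof.* The factors lost in Theorem 3 fit within the error terms, so it suffices to treat $N_d$.

*Part (a).* Measure areas as fractions of the whole sphere, and consider a cap of angular radius $\arcsin\sqrt\varepsilon$. Its convex hull lies in the half-ball of radius $\sqrt\varepsilon$ with the same base. Surface area is monotone for convex bodies, so the cap has area at most $\frac12\varepsilon^{(d-1)/2}$. Since $\mathbb S_+^{d-1}$ has area $2^{-d}$,

$$N_d(1-\varepsilon)\ge(4\varepsilon)^{-(d-1)/2}\qquad\text{for all }\varepsilon\in(0,1).\tag{5}$$

The cap is also at least as large as its base. The unit balls satisfy $\mathrm{vol}(B^d)\le2\,\mathrm{vol}(B^{d-1})$, so the cap has area at least $\frac1{2d}\varepsilon^{(d-1)/2}$.

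Every such cap centered in $\mathbb S_+^{d-1}$ lies in $\Omega=\{x:\|x\|=1,\ \|x_-\|^2\le\varepsilon\}$, where $x_-$ is the negative part of $x$. Let $G$ be a standard Gaussian vector and $t=\varepsilon^{-2/3}$. By Markov's inequality, the area of $\Omega$ is at most

$$\mathbb E\,e^{\frac t2(\varepsilon\|G\|^2-\|G_-\|^2)}=2^{-d}\Big((1-t\varepsilon)^{-1/2}+(1-t\varepsilon+t)^{-1/2}\Big)^d\le2^{-d}(1+2\varepsilon^{1/3})^d .$$

Thus the uniform measure on $\Omega$ gives each of these caps mass at least $p$, where $1/p=d(1+2\varepsilon^{1/3})^d(4\varepsilon)^{-(d-1)/2}$. Fact 1 gives the upper bound.

*Part (b), lower bound.* If $\gamma<2/d$, the main term is $O(1)$ and there is nothing to prove. Otherwise let $t=\lceil\gamma d/2\rceil$ and $p=t/d\le\gamma$. Take $u=\mathbf 1_S/\sqrt t$ for a uniformly random $t$-subset $S$ of the coordinates.

Fix a unit vector $v$, and choose a unit vector $v'\perp\mathbf 1$ with $v\in\mathrm{span}(\mathbf 1,v')$. Then $\langle u,v\rangle^2\le p+\langle u,v'\rangle^2$. Hence $\langle u,v\rangle^2\ge\gamma$ implies

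$$\langle\mathbf 1_S,v'\rangle^2\ge dp(\gamma-p)\ge d\gamma^2/4-1/d.\tag{6}$$

Suppose instead that $S$ contains each coordinate independently with probability $p$. Then $\langle\mathbf 1_S,v'\rangle$ has mean zero. By Fact 2 and the Chernoff bound, (6) has probability at most $2e^{-\ell(d\gamma^2/4-1/d)}$, where $\ell\ge\ln\frac1{2\gamma}$. The most likely size of $S$ is $t$, so conditioning on $|S|=t$ multiplies this probability by at most $d+1$. A union bound over a cover gives

$$\ln N_d(\gamma)\ge\Big(\frac{d\gamma^2}4-\frac1d\Big)\ln\frac1{2\gamma}-\ln(2d+2).$$

*Part (b), upper bound.* If $\gamma\le1/d$, the single vector $\mathbf 1/\sqrt d$ is a cover. Otherwise let $\kappa=\gamma(1+10\gamma)$, so that $1/d<\kappa<1/3$ and $\kappa-5\kappa^2\ge\gamma$.

Define a measure $\nu$ on $\mathbb S_+^{d-1}$ as follows. Choose $s\in\{0,\dots,d\}$ and $x'\in\{j/d^2:1\le j\le d^2\}$ uniformly. Let $z$ be a sum of $s$ independent uniformly random basis vectors, and output the direction of $z+x'\mathbf 1$.

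Fix $u\in\mathbb S_+^{d-1}$, and put $L=\|u\|_1^2$ and $x=L/d\in[1/d,1]$. Consider the particular choices

$$s=\lceil L\max\{\kappa-x,0\}\rceil,\qquad x'=\lfloor xd^2\rfloor/d^2 .$$

Let $\hat u=(z+x'\mathbf 1)/\sqrt L$ and $\Gamma=2\langle u,\hat u\rangle-\|\hat u\|^2$. Then $\Gamma\le\langle u,\hat u\rangle^2/\|\hat u\|^2\le1$.

For the moment, draw each basis vector with the probabilities $u_i/\sqrt L$. Then $\mathbb E\langle u,z\rangle=s/\sqrt L$ and $\mathbb E\|z\|^2=s+s(s-1)/L$. Expanding gives

$$\mathbb E\,\Gamma=\frac sL\Big(1-\frac{s-1}L-2x'\Big)+x-\frac{(x-x')^2}{x}.$$

If $x\ge\kappa$, the first term is zero. Otherwise it is at least $(\kappa-x)(1-3\kappa)$. Also, $(x-x')^2/x\le d^{-3}\le\kappa^2$. In both cases $\mathbb E\,\Gamma\ge\kappa-4\kappa^2\ge\gamma+\kappa^2$. Since $\Gamma\le1$, the event $\Gamma\ge\gamma$ has probability at least $\kappa^2$.

The likelihood ratio of these $s$ draws with respect to uniform draws has second moment $(d/L)^s=x^{-s}$. By Cauchy–Schwarz, the event $\Gamma\ge\gamma$ has probability at least $\kappa^4x^s$ under uniform draws. If $s>0$, then $x<\kappa$ and

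$$s\ln\frac1x\le\ln d+dx(\kappa-x)\Big(\ln\frac1\kappa+\ln\frac\kappa x\Big)\le\ln d+\frac{d\kappa^2}4\ln\frac1\kappa+d\kappa^2 .$$

Hence $\nu$ gives the cap $\{v:\langle u,v\rangle\ge\sqrt\gamma\}$ mass at least

$$\frac{\kappa^4x^s}{(d+1)d^2}\ge\exp\Big(-\tfrac14d\gamma^2\ln\tfrac1\gamma-O(d\gamma^2+\ln d)\Big),$$

uniformly in $u$. Fact 1 completes part (b).

*Part (c), lower bound.* Let $D=1-\gamma$. Scaling $W$ up cannot decrease $R_W(D)$, so it suffices to consider $W\ge0$ with $\mathbb EW^2=1$. Let $\mathbf W$ consist of $d$ independent copies of $W$. From a smallest $\gamma$-cover, choose $v$ with $\langle\mathbf W,v\rangle\ge\sqrt\gamma\|\mathbf W\|$, and encode $\mathbf W$ by $\sqrt{\gamma d}\,v$. The expected squared error per coordinate is at most

$$1+\gamma-2\gamma\,\mathbb E\|\mathbf W\|/\sqrt d\le D+o(1),$$

by the law of large numbers and Fatou's lemma. Fact 3(i) gives $\liminf_d\frac1d\ln N_d(\gamma)\ge R_W(D)$. Now take the supremum over $W$.

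*Part (c), upper bound.* Fix $0<\theta<\sqrt D/2$ and a large multiple $K$ of $\theta$. Given $u\in\mathbb S_+^{d-1}$, round $\sqrt d\,u$ down to $\theta\mathbb Z^d$, which moves it by at most $\theta\sqrt d$. Write the result as $y'+y''$, where $y''$ retains the entries greater than $K$ and $y'$ retains the others.

We have $\|y''\|_1\le\|y''\|^2/K\le d/K$. So there are at most $\binom{d+\lfloor d/(K\theta)\rfloor}{d}$ possibilities for $y''$, which is at most $e^{\theta d}$ when $K$ is large enough in terms of $\theta$.

The word $y'$ is over the alphabet $\mathcal X=\theta\mathbb Z\cap[0,K]$, and its empirical distribution has second moment at most one. Clipping any reconstruction $\hat W$ to $[0,K]$ and rounding it into $\mathcal X$ adds at most $\theta$ to its root mean squared error and does not increase the mutual information. By Fact 3(ii), the words with a given empirical distribution can therefore be covered, within distance $(\sqrt D-\theta)\sqrt d$, by

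$$\exp\Big(d\big[R_+\big((\sqrt D-2\theta)^2\big)+\theta\big]\Big)$$

words. There are at most $(d+1)^{|\mathcal X|}$ empirical distributions.

Adding all possible $y''$ to all these words gives a set within distance $\sqrt{Dd}$ of every $\sqrt d\,u$. Its directions form a $(1-D)$-cover. Thus

$$\limsup_{d\to\infty}\tfrac1d\ln N_d(\gamma)\le R_+\big((\sqrt D-2\theta)^2\big)+2\theta .$$

Letting $\theta\to0$ finishes the proof. $\square$

An optimal cover depends only on $d$ and $\gamma$, but it may be hard to construct. For an efficient algorithm we use the explicit set

$$\mathcal U_s=\{z/\|z\|:z\in\mathbb Z_{\ge0}^d,\ \|z\|_1=s\}\cup\{\mathbf 1/\sqrt d\},$$

which has $\binom{d+s-1}{s}+1$ elements at most.

**Lemma 4.** *For $s\ge1$, the set $\mathcal U_s$ is a $\gamma_s$-cover, where*

$$\gamma_s=\max\Big\{1-\frac{d^2}{4s^2},\ \frac1{1+\sqrt{d/s}}\Big\}.$$

*Proof.* Fix $u\in\mathbb S_+^{d-1}$ and let $\bar\gamma=\max_{v\in\mathcal U_s}\langle u,v\rangle^2$. The vector $\mathbf 1/\sqrt d$ shows that $\|u\|_1^2\le\bar\gamma d$.

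Put $t=s/\|u\|_1$. The polytope $\{z:\lfloor tu_i\rfloor\le z_i\le\lceil tu_i\rceil,\ \sum_iz_i=s\}$ contains $tu$ and has integral vertices. So there is a random vertex $z$ with mean $tu$. Each $z_i$ has variance at most $\min\{tu_i,\frac14\}$, and the variances sum to at most $\Sigma=\min\{s,d/4\}$. Therefore

$$t^2=(\mathbb E\langle u,z\rangle)^2\le\bar\gamma\,\mathbb E\|z\|^2\le\bar\gamma(t^2+\Sigma).$$

This gives $1-\bar\gamma\le\bar\gamma\Sigma/t^2\le\bar\gamma^2\Sigma d/s^2$. Using $\Sigma\le d/4$ yields the first bound. Using $\Sigma\le s$ yields $(1-\bar\gamma)^2\le\bar\gamma^2d/s$, and hence the second. $\square$

Finally, we return to RRM with a prescribed output size. Define

$$\Psi(k,d)=\min\Bigg\{1,\ \sqrt{\frac{\ln k}{d\,\ln(2+d/\ln k)}}\Bigg\}.$$

**Theorem 5.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $k\ge2d$, SC-RRM with an explicit cover makes $O(kd\log(k/\alpha))$ oracle calls and returns at most $k$ solutions with*

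$$mrr(\mathcal S)\le\min\Big\{1-\alpha+C\alpha k^{-\frac2{d-1}},\ \ 1-\frac{\alpha\Psi(k,d)}C\Big\}.$$

*Conversely, no deterministic algorithm with at most $k$ outputs guarantees an MRR below $1-\alpha+\frac\alpha8k^{-\frac2{d-1}}$. For every constant $B\ge1$, there is a constant $C_B$ such that no algorithm of cost at most $k^B$, even a randomized one, guarantees an MRR below $1-C_B\,\alpha\Psi(k,d)$.*

*Proof.* Use $\eta=k^{-2}$ and the cover $\mathcal U_s$, where $s\ge1$ is the largest integer with $d\big(\binom{d+s-1}{s}+1\big)\le k$. If there is no such integer, take $s=1$ and serve each $v=e_i$ by $X_i$ alone. This is valid because $x=f(X_i)$ and $b=e_i$ satisfy the conclusion of Lemma 2, and it gives at most $2d$ solutions in total. In either case Step 3 is run at most $k/d$ times, which gives the number of calls.

The choice of $s$ implies

$$k\le2d\binom{d+s}{d-1}=2d\binom{d+s}{s+1}.\tag{7}$$

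The first form of (7) gives $k^{1/(d-1)}\le8e(1+s/d)$. If $k^{1/(d-1)}\ge16e$, then $s/d\ge k^{1/(d-1)}/(16e)$, and so $1-\gamma_s\le64e^2k^{-2/(d-1)}$. Theorem 1 then gives the first bound. If $k^{1/(d-1)}<16e$, that bound is trivial for $C\ge(16e)^2$.

For the second bound, $s\ge d$ gives $\gamma_s\ge\frac12$. If $s<d$, the second form of (7) gives $\ln k\le3s\ln(2ed/s)$. The function $x/\ln(2+1/x)$ is increasing, and $\ln\big(2+\frac1{3y\ln(2e/y)}\big)=\Omega(\ln(2e/y))$ for $y\in(0,1]$. Taking $x=(\ln k)/d$ and $y=s/d$, we obtain $\Psi^2=O(s/d)$. Since $\gamma_s\ge\frac12\sqrt{s/d}$, the second bound follows.

For the converse, (5) gives $1-c_d(k)^2\ge\frac14k^{-2/(d-1)}$. Hence $c_d(k)\le1-\frac18k^{-2/(d-1)}$, and Theorem 2 gives the first claim.

Now suppose that cost $k^B$ suffices for MRR $1-\alpha\gamma$. Decreasing $\gamma$ by a constant factor, we may assume that it is below a small absolute constant. Theorem 2 gives $\ln N_d(\gamma)=O(B\ln k)$. Since $k\ge d$, Theorem 4(b) for $N_d$ then gives $\gamma^2\ln(1/\gamma)=O(Bx)$, where $x=(\ln k)/d$. If $\gamma\le(2+1/x)^{-1/4}$, this yields $\gamma^2=O\big(Bx/\ln(2+1/x)\big)$. Otherwise $(2+1/x)^{-1/2}=O(Bx)$, so $x$, and with it $\Psi$, is bounded below in terms of $B$. In both cases $\gamma\le C_B\Psi$. $\square$

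## Conclusion

We showed that the oracle complexity of RRM equals a covering number of the nonnegative sphere, up to a factor polynomial in $d$ and logarithmic in the accuracy. This determines its exact exponential rate in $d$ and yields an efficient algorithm with tight guarantees for any number of objectives. The results are theoretical, and SC-RRM has not been tested experimentally. The lower bounds concern algorithms that work for every constraint and every $\alpha$-approximate oracle, so they do not restrict methods tailored to one particular constraint. It remains open to determine the exact trade-off when the number of calls is much larger than the output size.
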